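# An Approximation Scheme for the Balanced Minimum Evolution Problem on Minor-Free Network Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Balanced Minimum Evolution Problem (BMEP)* is solvable in polynomial time when its input consists of the distances in a tree. We study the case in which the input consists of the shortest-path distances in a network. For every fixed $h$ and $\varepsilon\in(0,1]$, we give a deterministic polynomial-time $(1+\varepsilon)$-approximation algorithm for instances arising from networks with no $K_h$ minor. These include Kalmanson metrics and the distances in planar, bounded-treewidth, and bounded-level networks. The algorithm is given only the matrix, and its guarantee survives arbitrary perturbations of the entries by factors in $[1,1+\varepsilon^2/100]$. We also prove that the BMEP is $\mathcal{NP}$-hard for planar networks with binary-encoded weights.

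## 1 Introduction

Let $\Gamma$ be a set of $n\ge 3$ *taxa*, and let $\mathbf D=\{d_{ij}\}$ be a symmetric rational matrix indexed by $\Gamma$, with zero diagonal and positive entries elsewhere. An *Unrooted Binary Tree* (UBT) on $\Gamma$ has the taxa as its leaves, and all its other vertices have degree 3. Write $\tau_{ij}$ for the number of edges between leaves $i$ and $j$. The *Balanced Minimum Evolution Problem* (BMEP) asks for a UBT $T$ on $\Gamma$ of minimum *length*

$$L_{\mathbf D}(T)=\sum_{i\in\Gamma}\sum_{j\in\Gamma\setminus\{i\}} d_{ij}\,2^{-\tau_{ij}}. \tag{1}$$

We denote the minimum by $OPT$. The criterion is due to Pauplin [21], and its role in phylogenetics is surveyed in [6].

Fiorini and Joret [17] showed that, for some $c>1$, the BMEP has no polynomial-time $c^n$-approximation unless $\mathcal P=\mathcal{NP}$. They also gave a 2-approximation for metric instances. Catanzaro, Pesenti, and Pisanu [7] asked which features of practical data make the problem efficiently approximable. They obtained a guarantee that depends on the spread of the entries, and an exact algorithm for *additive* matrices, i.e., for the distances in a tree (see also [12]). Real data depart from additivity in at least two ways. Hybridization and horizontal transfer turn the tree into a network, and the distances are estimated with error. To our knowledge, no ratio below 2 has been published even for exact distances in planar networks, or for the Kalmanson metrics that underlie Neighbor-Net [4].

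We show that the BMEP admits an approximation scheme under both departures. Fix $h$ and $\varepsilon\in(0,1]$, and suppose that $\mathbf D$ agrees, up to factors in $[1,1+\varepsilon^2/100]$, with the shortest-path distances in some network with no $K_h$ minor. Then a UBT of length at most $(1+\varepsilon)OPT$ can be computed in polynomial time from $\mathbf D$ alone (Theorem 6.1). There is no restriction on the size of the network, its number of cycles, or the spread of its weights. No weaker assumption on the underlying graph can suffice, unless all metric instances admit an approximation scheme (Remark 6.3). Exact optimization is $\mathcal{NP}$-hard already for planar networks (Theorem 7.1). The degree of the polynomial in the running time grows very quickly with $h$ and $1/\varepsilon$, so the scheme is a complexity result and not a practical method.

Several ingredients have precedents. We decompose trees as Borchers and Du [3] do for Steiner trees, and we separate distance scales by shifting; a comparable reduction for Steiner trees appears in [1]. At each scale we run a local search. Local search is known to yield approximation schemes for other problems in minor-free graphs, by means of separators [5, 11]. The main new step here is an exchange argument that takes apart and reassembles the pieces of both solutions under comparison. Le's embeddings [20] give approximation schemes for problems that are solvable in time single-exponential in the treewidth of a given graph. We know of no such algorithm for the BMEP, and in our setting the graph is not given.

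Section 2 collects the tools. Section 3 reduces the BMEP to connecting the taxa by small trees. Sections 4 and 5 present and analyze the local search. Section 6 derives the scheme, and Section 7 proves hardness.

## 2 Notation, Definitions, and Prior Work

A *labeled UBT* is a tree with at least two leaves and internal degrees 3, in which every leaf carries a taxon. Taxa may be repeated or omitted, and a single edge is allowed. We call the leaves *slots*, and write $d(x,y)$ for the entry of $\mathbf D$ between the taxa of slots $x$ and $y$. With $\omega_{xy}=2^{1-\tau_{xy}}$, the length of a labeled UBT $S$ is

$$L(S)=\sum_{\{x,y\}}\omega_{xy}\,d(x,y),$$

in agreement with (1). Families of trees are multisets, and the length of a family is the sum of the lengths of its members.

Choose independently and uniformly a cyclic order of the edges at each internal vertex of $S$. Walking around the resulting plane tree visits the slots in a cyclic order, which we call the *random tour* of $S$.

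**Proposition 2.1** (Semple and Steel [22]). *Slot $y$ follows slot $x$ in the random tour with probability $\omega_{xy}$. Hence the expected length of the tour is $2L(S)$, and $\sum_{\{x,y\}}\omega_{xy}$ is half the number of slots.*

A *network* is a connected graph $G$ with positive edge weights and $\Gamma\subseteq V(G)$. We denote its shortest-path distance by $g$. We say that $\mathbf D$ is *$(h,\eta)$-representable* if some network with no $K_h$ minor satisfies

$$g(i,j)\le d_{ij}\le(1+\eta)\,g(i,j)\qquad\forall\, i,j\in\Gamma. \tag{2}$$

We need two structural results on such graphs. Both are used only in the analysis. The first is the shortcut partition theorem, stated here at unit scale.

**Proposition 2.2** (Chang et al. [8, Theorem 1.2]). *For every $h$ there is an integer $c_h$ such that the vertices of any network with no $K_h$ minor can be partitioned into connected* cells *of diameter at most 1, with the following property. In the* cell graph*, obtained by contracting each cell, the cells of any two vertices $u,v$ are joined by a path with at most $c_h\lceil g(u,v)\rceil$ edges, all of whose cells meet a shortest $u$–$v$ path of the network.*

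In a rooted forest, every node counts as its own ancestor, roots have depth 1, and the *height* is the largest depth. An *elimination forest* of a graph is a rooted forest on its vertices such that every edge of the graph joins a node to one of its ancestors. Every connected subgraph then has a *top* vertex, which is an ancestor of all its vertices.

**Proposition 2.3** (DeVos et al. [13]; Dvořák and Sereni [15]). *For all positive integers $h,\alpha$ there is an $H$ with the following property. Every graph $J$ with no $K_h$ minor and with nonnegative vertex weights has a vertex set $Z$, of at most a $1/\alpha$ fraction of the total weight, such that $J-Z$ has an elimination forest of height at most $H$.*

Indeed, by [13], deleting a suitable $1/(2\alpha)$ fraction of the weight leaves bounded treewidth. By [15, Theorem 28 and Lemma 5], deleting another such fraction leaves bounded treedepth.

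The last tool is a form of the known bound on Graver bases of tree-structured integer programs [16, 19]. We include its short proof.

**Proposition 2.4.** *Let each node of a rooted forest of height at most $H$ hold at most $c$ coordinates. Consider a finite family of integer vectors on these coordinates, with sum zero and with entries in $[-\Delta,\Delta]$. Suppose that each vector is supported on the ancestors of a single node. Then the family can be partitioned into zero-sum subfamilies whose sizes are bounded by a function of $H$, $c$, and $\Delta$.*

*Proof.* After replacing each node by a path of $c$ nodes, we may assume $c=1$. We use induction on the height. For height 0, all vectors are zero and singletons suffice.

Let $z$ be a node of maximum depth, and consider the vectors with nonzero $z$-entry. Different choices of $z$ give disjoint sets of vectors. Order the set by taking a positive $z$-entry whenever the current partial sum is at most 0, and a negative one otherwise. All partial sums lie in $(-\Delta,\Delta]$, so any $2\Delta+1$ of them include two equal ones. We can therefore repeatedly remove a nonempty subset of at most $2\Delta$ vectors whose $z$-entries sum to zero.

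Replace each such subset by its sum. The new vector has entries in $[-2\Delta^2,2\Delta^2]$ and is supported on the proper ancestors of $z$. Do this for all deepest nodes, delete them, and apply the induction hypothesis. □

## 3 Upper and lower bounds from small trees

In Sections 3–5 we assume that $\mathbf D$ is metric. We fix an integer $K\ge1$ and set

$$k=2^K,\qquad b=100Kk^2,\qquad R=2^b.$$

A *block* is a labeled UBT with at most $k$ slots. A family of blocks *connects* $\Gamma$ if their sets of taxa form a connected hypergraph on $\Gamma$.

**Proposition 3.1.** *Any two slots $x,y$ of a block $S$ satisfy $d(x,y)\le L(S)$. Moreover, from a family $F$ of blocks that connects $\Gamma$, one can compute in polynomial time a UBT on $\Gamma$ of length at most $L(F)$.*

*Proof.* Every tour through $x$ and $y$ has length at least $2d(x,y)$, which gives the first claim.

Suppose that two labeled UBTs each have a slot carrying taxon $i$. Identify these two slots, and attach to the resulting vertex a new slot carrying $i$. The random tour of the new tree is obtained by concatenating the two old random tours at $i$ and skipping one visit to $i$. So the length of the new tree is at most the sum of the old lengths. Likewise, deleting a slot and suppressing its neighbor shortcuts the random tour, and does not increase the length. It now suffices to merge all blocks of $F$ and then delete repeated taxa. □

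The converse holds up to a small loss. The proof adapts the decomposition of [3].

**Proposition 3.2.** *Some family $\mathcal B$ of blocks connects $\Gamma$ and satisfies $L(\mathcal B)\le(1+1/K)\,OPT$.*

*Proof.* Root an optimal UBT at a new vertex $v_0$ that subdivides an edge. Let every internal vertex choose one of its two children, independently and uniformly. Let $\xi(v)$ be the taxon reached from $v$ by following these choices. For an internal vertex $v$ with children $v',v''$, put $\gamma(v)=\frac12\mathbb E\,d(\xi(v'),\xi(v''))$. A pair $i,j$ with lowest common ancestor $v$ is drawn here with probability $2\omega_{ij}$ if $v\ne v_0$, and $\omega_{ij}$ if $v=v_0$. Thus

$$OPT=\gamma(v_0)+\sum_{v\text{ internal}}\gamma(v). \tag{3}$$

Fix a residue modulo $K$, and cut the tree at the internal vertices other than $v_0$ whose depth has this residue. Each cut vertex becomes a leaf of one piece and the root of another. Each piece has at most $2^K$ leaves. Label each leaf $w$ of a piece by $\xi(w)$ and suppress the root, obtaining a block. The two blocks at a cut vertex $u$ both contain $\xi(u)$, so the blocks connect $\Gamma$.

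The labels of a piece are independent of the choices at its internal vertices. The computation leading to (3) therefore shows that the block with root $u$ has expected length $\gamma(u)+\sum\gamma(v)$, where the sum is over the internal vertices of the piece. The expected total length is thus $OPT+\sum_{u\text{ cut}}\gamma(u)$. By (3), the last sum is at most $OPT/K$ for some residue. □

We fix such a family $\mathcal B$. For $a>0$, let $\nu(a)$ be the number of its blocks of length greater than $a$, and let $\mathcal B_a$ consist of its blocks with length in $(a,Ra]$.

## 4 A local search at a single scale

The *$a$-clusters* are the components of the graph on $\Gamma$ whose edges are the pairs with $d_{ij}\le a$. Let $\kappa(a)$ be their number minus one. The task at scale $a$ is to join the $a$-clusters into the $Ra$-clusters. In this section and the next, we fix $a$ with $\kappa(a)\ge1$ and rescale all distances so that $a=1$. We call the 1-clusters simply *clusters*, and denote their number by $N$. Note that $N\le2\kappa(1)$.

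A cluster is *crowded* if the 4-cluster containing it contains more than $R$ clusters. A *configuration* $A$ consists of a family $F_A$ of blocks and a *rank* $\ell_A(C)\in\{0,\dots,R-1\}$ for each cluster $C$, subject to two conditions:

- every crowded cluster has rank 0;
- every cluster $C$ of positive rank is *supported*, meaning that some block of $F_A$ has a slot in $C$ and a slot in a cluster of smaller rank.

Lowering a rank to 0 preserves these conditions. A cluster is *open* if it has rank 0 and is not crowded. Let $O_A$ be the set of open clusters. The *cost* of $A$ is the integer

$$\sum_{S\in F_A}\big(\lfloor L(S)\rfloor+1\big)+R\,|O_A|.$$

An *$s$-move* passes to another configuration by removing at most $s$ blocks, adding at most $s$ blocks, and changing at most $s$ ranks. A configuration is *$s$-optimal* if no $s$-move lowers its cost. It is *lean* if it has at most $N$ blocks, each of length at most $kR$.

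**Proposition 4.1.** *For fixed $s\ge k$, an $s$-optimal configuration can be found in polynomial time, and every $s$-optimal configuration is lean.*

*Proof.* Start with no blocks and all ranks 0. The cost is at most $RN$, so at most $RN$ improving moves occur. Each can be found by enumeration in polynomial time.

In an $s$-optimal configuration, select one supporting block for each cluster of positive rank. Any unselected block could be removed at a profit, so there are at most $N$ blocks. A block of length greater than $kR$ could also be removed at a profit, by setting the ranks of its at most $k$ clusters to 0. □

In the next two propositions, connectivity is understood with every cluster contracted to a point.

**Proposition 4.2.** *Given a configuration $A$, one can compute in polynomial time a family $E\supseteq F_A$ of blocks, called its* completion*, such that every $R$-cluster lies in one component of $E$ and*

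$$L(E)-L(F_A)\le R\,(|O_A|-1)+5N.$$

*Proof.* Add at most $N$ two-slot blocks of length at most 4 to join the clusters inside each 4-cluster. By following supporting blocks, every cluster reaches a cluster of rank 0. The crowded clusters lie in at most $N/R$ different 4-clusters, so there are now at most $|O_A|+N/R$ components. While some pair with $d_{ij}\le R$ has its taxa in different components, add it as a block. This happens at most $|O_A|+N/R-1$ times. □

**Proposition 4.3.** *There is a lean configuration $B$ with $F_B\subseteq\mathcal B_1$ and $|O_B|\le 1+k\,\nu(R)+N/R$.*

*Proof.* A block of length at most 1 lies within a cluster, by Proposition 3.1. Deleting a block increases the number of components by less than $k$. Hence $\mathcal B_1$ has at most $1+k\nu(R)$ components.

Run a breadth-first search from one cluster in each component, two clusters being adjacent when a block of $\mathcal B_1$ meets both. Let $F_B$ consist of the blocks used to reach new clusters. Some residue $j$ modulo $R$ occurs among the search depths of at most $N/R$ clusters. Give a cluster of depth $t$ the rank $(t-j)\bmod R$. Then lower to 0 the ranks of the starting clusters and of the crowded clusters. Every cluster of positive rank is supported through its parent in the search. □

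## 5 On the quality of local optima

We now assume in addition that $\mathbf D$ satisfies (2) for a network $G$ with no $K_h$ minor, and that $2K\eta<1$. Our aim is to show that local optima are almost as good as any lean configuration.

The usual argument superimposes two solutions and splits their union by small separators. It does not apply here. Even when $G$ is a star, the blocks of two configurations may overlap like an expander, since any two taxa can be joined through the center. However, blocks that pass through a common vertex can trade slots at little cost. The following proposition organizes these common vertices into a forest of bounded height.

**Proposition 5.1.** *There is a constant $H=H(h,K)$ with the following property. Given at most $2N$ blocks, each of length at most $kR$, one can declare at most $N/(kR)$ of them* lost *and the others* kept*, and choose*

- *a rooted forest $\Phi$ of height at most $H$ whose nodes are vertices of $G$;*
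- *a node $\phi(x)$ for every slot $x$ of a kept block;*
- *for each non-crowded cluster $C$, a partition of the slots of kept blocks lying in $C$ into $\beta_C\ge0$ nonempty* bunches*, each with an* anchor *node;*

*so that the following conditions hold:*

1. *for any two slots $x,y$ of a kept block, $\phi(x)$ and $\phi(y)$ have a common ancestor $z$ with $g(x,z)+g(z,y)\le g(x,y)+2$;*
2. *the anchor of a bunch is an ancestor of $\phi(x)$ for each slot $x$ in the bunch, and no node anchors more than $R$ bunches;*
3. *$\sum_C\max\{\beta_C-1,0\}\le N/R$.*

*Proof.* Take the cells of Proposition 2.2. Two slots $x,y$ of a block satisfy $g(x,y)\le kR$. Their cells are therefore joined by a path of at most $m=c_hkR+1$ cells, all meeting a shortest $x$–$y$ path. Fix such a *route* for each pair of slots of each block, and *mark* its cells. There are at most $k^2N$ routes, and hence at most $k^2mN$ incidences between routes and cells.

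We next represent the clusters. For all taxa $i,j$ with $d_{ij}\le1$, including $i=j$, fix a shortest $i$–$j$ path of $G$. Let $W$ be the union of the images of these paths in the cell graph. Each cluster lies in one component of $W$. If two of the paths meet the same cell, then an end of one is within $g$-distance $\frac12+1+\frac12$ of an end of the other. By (2), the corresponding entry of $\mathbf D$ is at most 4. Thus the taxa in a component of $W$ belong to a single 4-cluster. In particular, each component of $W$ contains at most $R$ non-crowded clusters.

Partition every component of $W$ that has a marked cell into connected sets with exactly one marked cell each. Contract these sets in the cell graph, and delete all other unmarked cells. The result is a minor $J$ of $G$ whose vertices are the marked cells. It contains every route, and the marked cells of each component of $W$ induce a connected subgraph of $J$. Let $Y$ be a forest consisting of one spanning tree of each of these subgraphs.

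Give each vertex of $J$ a weight equal to its degree in $Y$ plus the number of routes through it. The total weight is at most $3k^2mN$. Apply Proposition 2.3 with $\alpha=3k^3mR^2$. We obtain a set $Z$ of weight at most $N/(kR^2)$, and an elimination forest $\Phi$ of $J-Z$ whose height is bounded in terms of $h$ and $K$. Represent each node of $\Phi$ by an arbitrary vertex of its original cell.

A block is lost if one of its routes meets $Z$. The number of lost blocks is at most the weight of $Z$. For a slot $x$ of a kept block, let $\phi(x)$ be its cell. The top of the route of $x,y$ satisfies condition 1, because its representative is within distance 1 of a shortest $x$–$y$ path.

Put two slots of a non-crowded cluster in the same bunch if their cells lie in the same component of $Y-Z$. The anchor is the top of that component. A node is the top of at most one such component, and a component gives at most $R$ bunches. This proves condition 2.

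Finally, deleting $Z$ from a tree of $Y$ leaves at most $1+\sum_z\deg_Y(z)$ components, where $z$ ranges over the deleted vertices of that tree. Each tree serves at most $R$ non-crowded clusters. So the sum in condition 3 is at most $R$ times the weight of $Z$, which is at most $N/R$. □

Let $A$ and $B$ be lean configurations, and apply Proposition 5.1 to the disjoint union of $F_A$ and $F_B$. We call their slots *$A$-slots* and *$B$-slots*, respectively.

**Skeletons.** For each kept block we build a spanning tree on its slots, called its *skeleton*, by processing $\Phi$ from the bottom up. At a node $z$, we have one rooted tree from each child of $z$ that has slots of the block below it, and one singleton for each slot $x$ of the block with $\phi(x)=z$. Select a largest of these trees, and attach the roots of the others to its root. By condition 1, the process ends with a single tree.

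Whenever the depth of a slot increases by one, the size of its tree at least doubles. Hence every path in a skeleton has at most $2K$ edges. Moreover, for every node $z$, the slots mapped to descendants of $z$ induce a subtree of the skeleton.

**Types.** Number the slots $y_1,y_2,\dots$ of each kept block. For positions $p\ne q$, let $\lambda(p,q)$ be the depth of the lowest common ancestor of $\phi(y_p)$ and $\phi(y_q)$. Fix a common ancestor $z_{pq}=z_{qp}$ as in condition 1. Let $e(p,q)\le\lambda(p,q)$ be its depth, and put $r(p,q)=\lceil g(y_p,z_{pq})\rceil\le kR+2$. The *type* of the block records:

- whether it comes from $A$ or from $B$;
- its UBT and its skeleton, with the slots replaced by their positions;
- all the numbers $\lambda(p,q)$, $e(p,q)$, and $r(p,q)$;
- for each position, the rank of the cluster of that slot in the block's own configuration.

The number of types is bounded in terms of $h$ and $K$.

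A *hybrid* of type $\theta$ is a block with the UBT of $\theta$ and with slots $x_1,x_2,\dots$ satisfying two requirements. First, each $x_p$ is the $p$-th slot of some kept block of type $\theta$, which may depend on $p$. Second, for each skeleton edge $pq$, the nodes $\phi(x_p)$ and $\phi(x_q)$ have the same ancestor at depth $\lambda(p,q)$.

**Proposition 5.2.** *Let $x_1,x_2,\dots$ be the slots of a hybrid, and let $y_1,y_2,\dots$ be the slots of any kept block of the same type. Then, for all $p\ne q$,*

$$d(x_p,x_q)\le(1+\eta)\,d(y_p,y_q)+8. \tag{4}$$

*Proof.* By the subtree property, every edge $p'q'$ on the skeleton path from $p$ to $q$ has $\lambda(p',q')\ge\lambda(p,q)\ge e(p,q)$. Following this path in the hybrid, we see that $\phi(x_p)$ and $\phi(x_q)$ have the same ancestor $z$ at depth $e(p,q)$. This node is the node $z_{pq}$ of the original block of $x_p$, and also that of the original block of $x_q$. Therefore

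$$g(x_p,x_q)\le r(p,q)+r(q,p)\le g(y_p,y_q)+4,$$

where the last step uses condition 1. The claim follows from (2) and $\eta<1$. □

We can now prove the central estimate.

**Proposition 5.3.** *There is a constant $s=s(h,K)\ge k$ such that every $s$-optimal configuration $A$ and every lean configuration $B$ satisfy*

$$(1-2K\eta)\,L(F_A)+R\,|O_A|\le(1+\eta)\,L(F_B)+R\,|O_B|+10k^2N. \tag{5}$$

*Proof.* By Proposition 4.1, $A$ is lean, so the preceding construction applies. We partition the slots of the kept blocks into small groups, define one move from $A$ for each group, and add up the changes in cost.

*The groups.* We assign an integer vector to every slot of a kept block, using two kinds of coordinates.

First, each node $z$ holds a *joint coordinate* $(\theta,pq,z)$ for each type $\theta$ and each skeleton edge $pq$ of $\theta$ with $p<q$. Consider a kept block of type $\theta$ in which $z$ is the lowest common ancestor of $\phi(y_p)$ and $\phi(y_q)$. In this coordinate, $y_p$ has entry $+1$ and $y_q$ has entry $-1$.

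Second, each bunch $U$ has a coordinate, held by its anchor, in which every slot of $U$ has entry $-1$. We also create $\lceil|U|/(kR)\rceil$ further vectors, called the *tickets* of $U$. They have positive integer entries in this coordinate, each at most $kR$, with sum $|U|$. All unspecified entries are zero.

The vectors sum to zero. The vector of a slot $x$ is supported on the ancestors of $\phi(x)$, and a ticket is supported on one node. By condition 2, each node holds boundedly many coordinates. Proposition 2.4 therefore partitions the slots and tickets into zero-sum *groups* of size at most some $s\ge k$ depending only on $h$ and $K$.

A group containing a slot of a bunch contains one of the tickets of that bunch. If the bunch has only one ticket, the group contains the whole bunch.

Call a non-crowded cluster *regular* if it contains no slot of a lost block and its bunches have exactly one ticket in total. All slots of a regular cluster lie in one group. A non-crowded cluster with no slots at all is open in both $A$ and $B$. Call the remaining non-crowded clusters *exceptional*.

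Let $t_C$ be the number of tickets of a cluster $C$. There are at most $2kN$ slots, so condition 3 gives

$$\sum_C\max\{t_C-1,0\}\le \frac NR+\frac{2kN}{kR}=\frac{3N}R.$$

At most $N/R$ clusters meet lost blocks. Hence there are at most $4N/R$ exceptional clusters, and together they have at most $7N/R$ tickets.

*The moves.* Any set of slots whose vectors sum to zero in all joint coordinates can be partitioned into hybrids. To see this, match the slots with entry $+1$ to those with entry $-1$ in each joint coordinate. Every slot then has exactly one partner for each skeleton edge at its position. Since skeletons are trees, each connected component contains exactly one slot in each position, and it forms a hybrid. Any partial choice of these matchings can be extended to a full one.

For a group $X$, modify $A$ as follows.

- Remove the blocks of $F_A$ that have a slot in $X$. Their slots outside $X$ sum to zero in the joint coordinates. Reassemble these slots into hybrids, retaining every old skeleton edge with both ends outside $X$, and add these hybrids.
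- Assemble the $B$-slots of $X$ into hybrids and add them.
- Give each regular cluster with a slot in $X$ its rank in $B$. Give each exceptional cluster with a slot in $X$ rank 0.

At most $s$ blocks are removed, at most $s$ are added, and at most $s$ ranks change. Crowded clusters keep rank 0. We check that each cluster $C$ of positive new rank is supported.

Suppose that $C$ has no slot in $X$. Its rank is still $\ell_A(C)$. Consider its slot in a block that supported it in $A$. This slot now lies in the same block or in a hybrid of the same type. In either case, that block has an $A$-slot outside $X$ in a cluster $C'$ with $\ell_A(C')<\ell_A(C)$. Since $C'$ has a slot outside $X$, it is not a regular cluster with a slot in $X$. Its new rank is thus $\ell_A(C')$ or 0, and $C$ is supported.

Suppose instead that $C$ has a slot in $X$. Then $C$ is regular, all its slots are in $X$, and its new rank is $\ell_B(C)$. Its slot in a block that supported it in $B$ now lies in a hybrid of the same type. This hybrid has a slot of $X$ in a cluster $C'$ with $\ell_B(C')<\ell_B(C)$. The new rank of $C'$ is $\ell_B(C')$ or 0, so again $C$ is supported.

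Each group thus defines an $s$-move from $A$, whose change in cost is nonnegative. We bound the sum of these changes in three parts.

*Open clusters.* Each regular cluster takes its $B$-rank in exactly one move. Each exceptional cluster $C$ is opened in at most $t_C$ moves. The total contribution is at most

$$R\Big(|O_B|-|O_A|+\frac{4N}R+\frac{7N}R\Big)=R\,(|O_B|-|O_A|)+11N. \tag{6}$$

*Blocks made of $B$-slots.* Over all moves, the number of these hybrids of each type equals the number of kept blocks of that type. Pair them off. By (4) and Proposition 2.1, the hybrid paired with $S$ has length at most $(1+\eta)L(S)+4k$. Including rounding, the total contribution is at most

$$(1+\eta)L(F_B)+(4k+1)N. \tag{7}$$

*Blocks made of $A$-slots.* Fix a type from $A$ and positions $p<q$. For a kept block $S$ of this type, write $d_S$ for the distance between its $p$-th and $q$-th slots. In the move of a group $X$, the removed blocks of this type fall into three classes:

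- (a) the $p$-th slot is in $X$;
- (b) the $p$-th slot is not in $X$, but some other slot on the skeleton path from $p$ to $q$ is;
- (c) no slot on that path is in $X$.

Through their $p$-th slots, the new hybrids of this type correspond bijectively to the blocks in classes (b) and (c). In class (c), the $p$-th and $q$-th slots stay together. In class (b), the distance between these positions grows by at most $\eta d_S+8$, by (4). In class (a), the term $d_S$ disappears.

Over all moves, each kept block is in class (a) exactly once. It is in class (b) at most $2K$ times, since the skeleton path has at most $2K$ other slots. Multiply by $\omega_{pq}$, and sum over all pairs of positions and all types. The total change in length is at most

$$\sum_{S\in F_A\text{ kept}}\big(-(1-2K\eta)L(S)+8Kk\big).$$

The lost blocks have total length at most $N$. Each block of $F_A$ is removed in at most $k$ moves, so at most $kN$ hybrids of $A$-slots are created, and rounding adds at most $kN$. The total contribution is at most

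$$-(1-2K\eta)L(F_A)+(8Kk+k+1)N. \tag{8}$$

The sum of (6), (7), and (8) is nonnegative. Since $k\ge2K\ge2$, we have $8Kk+5k+13\le10k^2$, and (5) follows. □

## 6 On the approximation of network instances of the BMEP

The full algorithm runs the local search on a geometric sequence of scales and tries all $b$ shifts of that sequence. Its parameters $k,b,R,s$ depend only on $h$ and $K$.

---

**Network BMEP Solver**

**Input:** a matrix $\mathbf D$ on $\Gamma$. **Output:** a UBT on $\Gamma$.

1. Replace $\mathbf D$ by its shortest-path closure in the complete graph on $\Gamma$.
2. For each $j\in\{0,\dots,b-1\}$:
   - (a) List the scales $a=2^i$ with $i\in\mathbb Z$ and $i\equiv j\pmod b$, from the largest one below the smallest off-diagonal entry up to the largest one with $\kappa(a)\ge1$.
   - (b) At each listed scale $a$, compute an $s$-optimal configuration and its completion $E_a$.
   - (c) Turn the union of these families $E_a$ into a UBT $T_j$ by Proposition 3.1.
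3. Return the shortest of the trees $T_j$.

---

**Theorem 6.1.** *For fixed positive integers $h$ and $K$, the Network BMEP Solver runs in polynomial time. If $\mathbf D$ is $(h,\eta)$-representable and $2K\eta<1$, it returns a UBT $T$ with*

$$L_{\mathbf D}(T)\le\frac{(1+\eta)^2\,(1+2/K)}{1-2K\eta}\;OPT. \tag{9}$$

*In particular, for every fixed $h$ and $\varepsilon\in(0,1]$, the BMEP has a deterministic polynomial-time $(1+\varepsilon)$-approximation algorithm on $(h,\varepsilon^2/100)$-representable matrices. The algorithm is not given the network.*

*Proof.* The closure $\bar{\mathbf D}$ is metric and satisfies $g(i,j)\le\bar d_{ij}\le d_{ij}\le(1+\eta)g(i,j)$. So it is $(h,\eta)$-representable, its optimum is at most $OPT$, and $L_{\mathbf D}\le(1+\eta)L_{\bar{\mathbf D}}$. It is therefore enough to prove (9) for metric $\mathbf D$, with one factor $1+\eta$ removed.

The number of scales is polynomial in the input size, so the running time follows from Propositions 3.1, 4.1, and 4.2. At the first scale of each list, the clusters are singletons. By induction and Proposition 4.2, the families computed up to scale $a$ place each $Ra$-cluster in one component. Hence the union in step 2(c) connects $\Gamma$.

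Consider one scale, normalized to 1. Let $A$ be the configuration computed there, and let $B$ be given by Proposition 4.3. By Proposition 4.2 and (5), the completion $E$ satisfies

$$\begin{aligned}(1-2K\eta)L(E)&\le(1-2K\eta)L(F_A)+R(|O_A|-1)+5N\\&\le(1+\eta)L(\mathcal B_1)+kR\,\nu(R)+(10k^2+6)N.\end{aligned}$$

Using $N\le2\kappa(1)$ and returning to the original units, we obtain

$$(1-2K\eta)L(E_a)\le(1+\eta)L(\mathcal B_a)+k\,Ra\,\nu(Ra)+24k^2\,a\,\kappa(a). \tag{10}$$

The number $\kappa(a)$ counts the edges longer than $a$ in a minimum spanning tree of $\mathbf D$. This tree has length at most $2\,OPT$, by Proposition 2.1. Also $L(\mathcal B)\le2\,OPT$. Since the powers of 2 smaller than a number $x>0$ sum to at most $2x$, we get

$$\sum_{i\in\mathbb Z}2^i\kappa(2^i)\le4\,OPT,\qquad\sum_{i\in\mathbb Z}2^i\nu(2^i)\le4\,OPT.$$

Over all $b$ lists, the last two terms of (10) thus sum to at most $(4k+96k^2)OPT\le100k^2OPT$. For some list $j$, they sum to at most $100k^2OPT/b=OPT/K$. The families $\mathcal B_a$ for the scales of one list are disjoint, so

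$$(1-2K\eta)L(T_j)\le(1+\eta)\Big(1+\frac1K\Big)OPT+\frac{OPT}K\le(1+\eta)\Big(1+\frac2K\Big)OPT.$$

This proves (9).

For the last statement, take $K=\lceil8/\varepsilon\rceil\le9/\varepsilon$ and $\eta=\varepsilon^2/100$. Then $2K\eta\le0.18\varepsilon$. The ratio in (9) is at most $(1+0.03\varepsilon)(1+0.25\varepsilon)(1+0.22\varepsilon)\le1+\varepsilon$. □

Recall that a network has *level* at most $t$ if each of its biconnected components becomes a tree after deleting at most $t$ edges.

**Corollary 6.2.** *The BMEP admits a polynomial-time approximation scheme on Kalmanson metrics, and on the shortest-path distances in planar networks, networks of bounded treewidth, and networks of bounded level. For $\varepsilon\in(0,1]$, the ratio $1+\varepsilon$ remains attainable if each distance is multiplied by an arbitrary factor in $[1,1+\varepsilon^2/100]$.*

*Proof.* Planar graphs have no $K_5$ minor. Graphs of treewidth at most $t$ have no $K_{t+2}$ minor, and level at most $t$ implies treewidth at most $t+1$. Kalmanson metrics are the circular decomposable metrics [9], which are the shortest-path distances in planar split networks [14]. □

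**Remark 6.3.** Suppose that a class of connected graphs has every clique as a minor of some member. Given a metric $\mathbf D$, take a member with a $K_n$ minor and place one taxon in each branch set. Use a tiny weight inside the branch sets, weight $d_{ij}$ on one edge between branch sets $i$ and $j$, and a huge weight elsewhere. After rescaling, (2) holds with $\eta>0$ as small as desired. So extending the last statement of Theorem 6.1 to any such class would give an approximation scheme for all metric instances.

## 7 On the hardness of planar instances of the BMEP

We finally show that, unless $\mathcal P=\mathcal{NP}$, the exact solvability of additive instances does not extend to planar networks.

For a nonempty proper subset $U$ of $\Gamma$, put $w_T(U)=\sum_{i\in U,\,j\notin U}\omega_{ij}$. This is half the expected number of times that the random tour of $T$ crosses between $U$ and its complement. If an edge of $T$ separates $U$ from its complement, we call $U$ a *split* of $T$, and then $w_T(U)=1$.

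Otherwise, a path between two taxa of $U$ meets a path between two taxa outside $U$. The tour restricted to these four taxa crosses two or four times, with equal probability. So $w_T(U)\ge3/2$. Equality holds if the four subtrees around some internal edge each lie entirely inside or entirely outside $U$. These facts are part of a finer description in [10, Theorem 2].

**Theorem 7.1.** *The BMEP is $\mathcal{NP}$-hard on the shortest-path distances in planar networks with binary-encoded rational weights, even when the network is given.*

*Proof.* We reduce from the maximum independent set problem in planar graphs of maximum degree 3, which is $\mathcal{NP}$-hard [18]. Such a graph $Q$ has a two-page book embedding that can be computed in polynomial time [2]. That is, its vertices $1,\dots,m$ lie in order on a line, and each edge is drawn above or below the line, without crossings.

*The base network.* Place vertices $v_0,u_1,u_1',v_1,\dots,u_m,u_m',v_m$ along a line. For each $i\geq 1$, add the edges $v_{i-1}u_i$ and $u_i'v_i$. Add also a 4-cycle $u_ix_i'u_i'y_i'$, with $x_i'$ above the line and $y_i'$ below it. Attach pendant taxa $x_i$ to $x_i'$ and $y_i$ to $y_i'$. For each $i\ge0$, attach a pendant taxon $z_i$ to $v_i$, drawn above the line. All weights are 1. Let $\mathbf D^0$ be the resulting distance matrix.

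Let $P_i=\{z_0,x_1,y_1,\dots,z_{i-1}\}$ be the set of taxa preceding the $i$-th cycle. Then $d^0_{uv}$ is 2 plus the number of sets that separate $u$ from $v$ in the list

$$P_i,\quad P_i\cup\{x_i\},\quad P_i\cup\{y_i\},\quad P_i\cup\{x_i,y_i\}\qquad(i=1,\dots,m).$$

Hence $L_{\mathbf D^0}(T)=n+\sum_Uw_T(U)$, where $U$ ranges over this list.

No tree has both $P_i\cup\{x_i\}$ and $P_i\cup\{y_i\}$ as splits. A UBT that misses only one listed set for each $i$ has a nested chain of splits of all sizes, and is therefore a caterpillar. Its taxa appear in the order $z_0,\{x_1,y_1\},z_1,\dots,\{x_m,y_m\},z_m$. Denote it by $T_\sigma$, where $\sigma_i=0$ if $x_i$ precedes $y_i$, and $\sigma_i=1$ otherwise. By the facts above, every $T_\sigma$ has length $n+9m/2$ under $\mathbf D^0$, and every other UBT is longer by at least $1/2$.

*The perturbation.* For a pair of taxa, put $f_{uv}(\sigma)=\omega_{uv}(T_\sigma)/\omega_{uv}(T_0)$, where $T_0$ corresponds to $\sigma=0$. For $i<j$, the positions along the caterpillar give

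$$\begin{aligned}f_{x_ix_j}&=2^{\sigma_i-\sigma_j}=1+\sigma_i-\tfrac12\sigma_j-\tfrac12\sigma_i\sigma_j,&\qquad f_{x_iz_i}&=1+\sigma_i,\\ f_{y_iy_j}&=2^{\sigma_j-\sigma_i}=1+\sigma_j-\tfrac12\sigma_i-\tfrac12\sigma_i\sigma_j,&\qquad f_{z_{i-1}x_i}&=1-\tfrac12\sigma_i.\end{aligned}$$

Set $c_{x_ix_j}=2$ for each upper edge $ij$ of $Q$, and $c_{y_iy_j}=2$ for each lower edge. The two right-hand functions, which are available for every $i$, adjust the coefficient of $\sigma_i$ in either direction. So we can choose nonnegative integers $c_{x_iz_i}$ and $c_{z_{i-1}x_i}$ such that, with all other $c_{uv}$ equal to zero,

$$\sum_{\{u,v\}}c_{uv}f_{uv}(\sigma)=c_0+\sum_i\sigma_i-\sum_{ij\in E(Q)}\sigma_i\sigma_j \tag{11}$$

for a computable constant $c_0$. If $\sigma_i=\sigma_j=1$ on an edge, setting $\sigma_i=0$ does not decrease (11). The maximum of (11) is therefore $c_0+\alpha(Q)$, where $\alpha(Q)$ is the independence number of $Q$.

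Choose a rational $\delta>0$ of polynomial bit size such that the numbers $\delta_{uv}=\delta\,c_{uv}/\omega_{uv}(T_0)$ sum to less than $1/2$. For each pair with $c_{uv}>0$, add to the network an edge $uv$ of weight $d^0_{uv}-\delta_{uv}$. The network stays planar. Indeed, the edges $x_ix_j$ and $y_iy_j$ follow the book embedding, and the other new edges join consecutive taxa above the line.

In $\mathbf D^0$, a detour through a third taxon costs at least 2, while all new edges together save less than $1/2$. The new distances are thus exactly $d_{uv}=d^0_{uv}-\delta_{uv}$. The length of each UBT decreases by an amount in $[0,1/2)$, so every optimal tree is some $T_\sigma$. By (11),

$$OPT=n+\frac{9m}2-\delta\,\big(c_0+\alpha(Q)\big),$$

and $OPT$ determines $\alpha(Q)$. □

The reduction uses exponentially small differences between weights, so it does not exclude a fully polynomial scheme. We also leave open whether the degree of the running time in Theorem 6.1 can be made independent of $\varepsilon$, and whether the tolerated error can be raised from order $\varepsilon^2$ to order $\varepsilon$.
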